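# Rounding Fractional Service Placements with Limited Look-Ahead: A Square-Root Law for Extra Migrations

Claude

*Autonomous unpublished manuscript*

**Abstract**—Placing service instances on edge clouds is much easier if an instance may be split among clouds. We ask what it costs to carry out such a fractional plan with indivisible instances, when the plan and the instance sizes are known exactly but only $L$ slots ahead. There are $M$ instances and $K$ clouds, and no cloud may ever exceed its planned load by more than the largest instance size. For inputs that do not depend on its random choices, our randomized algorithm makes $O(\sqrt{KM/L}+K)$ extra migrations in expectation in each slot. Our deterministic algorithm makes $O(M/L+K)$. Both bounds are optimal for $K\ge2$, $M\ge3K$ and every $L$, even for averages over time. Polynomial-time versions have $K\log 2L$ in place of the additive term $K$. We also show that a controller which learns its input one window at a time cannot avoid bursts of order $\sqrt{KM}$ when $M/K$ is large, whatever its window size.

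**Index Terms**—Edge computing, look-ahead, online rounding, randomized algorithms, service migration

## 1 Introduction

Mobile micro-clouds run service instances close to their users, and migrate them as locations and demands change. Wang et al. [1] formulated this as an optimization over a look-ahead window, with costs that depend on cloud loads and migration traffic. They gave an exact algorithm that is exponential in the number of instances, and a greedy approximation. As a benchmark for a single slot without migration, they used the relaxation in which instances can be split.

For convex costs this relaxation is a convex program, so it is natural to use it as the controller itself. Its output must then be rounded, and rounding causes migrations. A plan that keeps half of every instance on each of two clouds stays balanced under any demand and never migrates. Indivisible instances have to move when their sizes change.

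Look-ahead should help, because one migration can be chosen to correct many future slots. This leads to our question: *how many extra migrations does indivisibility force, as a function of the look-ahead?* The migration cost in [1] is convex in the traffic of a slot, so we want a bound for each individual slot.

### 1.1 Related Work

A single slot can be rounded with an excess of one instance per cloud [2], but this gives no control over migrations. Online rounding with recourse is studied in [3], [4] for jobs whose sizes do not change, with multiplicative losses and without look-ahead.

Another approach samples each trajectory independently [5], and lets the real system follow the samples where it can [6]. Here the sampled loads are off by order $\sqrt{KM}$ instances in each slot, and look-ahead is not used.

One can also round each window separately. Shapley–Folkman arguments [7] leave $O(KL)$ instances split. The Hobby–Rice and necklace theorems [8], [9] bound the total number of switches between two solutions, and topological patching has been used for budgeted matching [10]. Alon and Graur [11] give a polynomial-time necklace algorithm with a logarithmic loss. These results do not say in which slots the switches fall. Moreover, all $M$ instances may move when a new window starts. This gives an average of order $M/L$, as does the window-boundary term in the cost bound of [1]. We know of no earlier rounding guarantee of order $\sqrt{KM/L}$.

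Our proofs also borrow bit-by-bit rounding [12], Gromov's tree version of the Borsuk–Ulam theorem [13], and the averaging of overlapping plans [14].

### 1.2 Main Contributions

1. We round a known window with $O(K)$ extra migrations in every slot, or $O(K\log 2L)$ in polynomial time (Section 3).
2. We show that an independent sample can be made to satisfy $n$ linear equations exactly by changing $O(\sqrt{nM}+n)$ instances in expectation. Together with the first result, this gives an online algorithm with $O(\sqrt{KM/L}+K)$ expected extra migrations in each slot, for inputs fixed in advance (Section 4).
3. For $K\ge2$ and $M\ge3K$, we prove that this rate is optimal and that the deterministic rate is $\Theta(M/L+K)$. We also separate window-based from slot-based control in peak migration traffic. The comparison of these two frameworks was left open in [1] (Section 5).

Section 2 gives the model, and the longer proofs are in the appendices.

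## 2 Problem Formulation

### 2.1 Definitions

There are clouds $k,l\in\{1,\dots,K\}$, instances $i\in\{1,\dots,M\}$ and slots $t=1,2,\dots$. The *move* of an instance in slot $t$ is the pair $(k,l)$ of its clouds in slots $t-1$ and $t$. It is a migration if $k\ne l$. Moves in slot 1 have the form $(0,l)$ and are not migrations.

**Fractional plan.** A plan gives a probability distribution $f_{it}$ on moves for each $i$ and $t$. The destination marginal of $f_{i,t-1}$ must equal the source marginal of $f_{it}$. The plan thus defines a Markov chain on the clouds for each instance.

**Loads.** Instance $i$ has size $a_{il}(t)\in[0,a_{\max}]$ on cloud $l$. The load $y_l(t)$ is the total size placed on $l$.

**Meters.** Each slot has $J\ge1$ meters. A meter assigns a charge in $[0,1]$ to every possible move of every instance. Its reading $z_j(t)$ is the total charge of the moves made. After scaling, a meter can count migrations, add up bounded access and migration costs, or measure the traffic on a link.

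We write $\bar y_l(t)$ and $\bar z_j(t)$ for the mean values under the plan, and set $d\triangleq K+J$.

*Remark:* Arrivals and departures are covered by reusing indices. An unused index has zero size and charges, and its hand-over to a new instance has no migration charge. Hence $M$ is the peak number of running instances.

### 2.2 Our Goal

An algorithm has *look-ahead* $L\ge1$ if it places the instances in slot $t$ using only the plan, sizes and charges of slots up to $t+L-1$. These data are exact and are not revised. They do not depend on the random choices of the algorithm.

A placement is *admissible* if each instance is always on a cloud to which the plan gives it positive probability, and
$$y_l(t)\le\bar y_l(t)+a_{\max}\qquad\text{for all }l,t.$$
We require admissibility with probability one, and want to keep
$$\Delta_t\triangleq\max_j|z_j(t)-\bar z_j(t)|$$
small in each slot. If the only meter counts migrations, then $d=K+1$ and $\Delta_t$ bounds the number of extra migrations. All constants hidden in asymptotic notation are absolute.

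### 2.3 Schedules

A *row* on an interval $I$ of slots is a sequence $(p_t)_{t\in I}$ of distributions on moves. It is *regular at $t$* if $p_t$ is a point mass on some move $(k,l)$ and, when $t-1\in I$, $p_{t-1}$ is a point mass on a move ending in $k$. A *path* is a row that is regular everywhere.

A *schedule* $P=(p_{it})$ has one row for each instance. Let $r_t(P)$ count its rows that are irregular at $t$. Let $Q_t(P)\in\mathbb R^d$ list its mean loads and readings in slot $t$. This vector is a sum of linear functions of the entries $p_{it}$. The schedule is *exact* if, throughout $I$, we have $Q_t(P)=Q_t(f)$ and each $p_{it}$ is supported within the support of $f_{it}$.

**Lemma 1.** *An exact schedule $P$ on all slots can be converted, slot by slot and in polynomial time, into an admissible placement with $\Delta_t\le r_t(P)$.*

*Proof.* By [2], any fractional assignment can be rounded in polynomial time within its support so that each load grows by at most the largest size. Apply this to the destination marginals in each slot. An instance that is regular at $t$ makes exactly its scheduled move. Every other instance changes each reading by at most one. ∎

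## 3 Offline Rounding within a Window

### 3.1 Choosing between Two Rows

**Lemma 2 (Balancing).** *For any vectors $u_{it}\in\mathbb R^q$, with $1\le i\le N$ and $1\le t\le T$, there is $x\in[0,1]^{N\times T}$ such that, for every $t$:*

- *$\sum_i(x_{it}-\frac12)u_{it}=0$;*
- *at most $q$ of the numbers $x_{it}$ lie outside $\{0,1\}$;*
- *$\sum_i|x_{it}-x_{i,t-1}|\le100(q+2)$ if $t\ge2$.*

*Proof.* See Appendix A. ∎

The Hobby–Rice theorem would give $O(qT)$ changes in total, but they could pile up in one slot. Lemma 2 prevents this.

### 3.2 Choosing among Many Rows

**Proposition 1 (Window Rounding).** *For each instance $i$, let $\mu_i$ be a finitely supported distribution on rows over $I$. Let $\widetilde P$ be a random schedule whose $i$th row has law $\mu_i$. With $\gamma=808d$, there is a schedule $P$ such that, for all $t\in I$:*

1. *$p_{it}$ is a convex combination of the entries at $t$ of the rows in the support of $\mu_i$;*
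2. *$Q_t(P)=\mathbb E\,Q_t(\widetilde P)$;*
3. *$r_t(P)\le\mathbb E\,r_t(\widetilde P)+\gamma$.*

*With $\gamma=O(d\log 2|I|)$, such a schedule can be found in polynomial time.*

*Proof.* First suppose that each $\mu_i$ is uniform on a list of $2^h$ rows, with repetitions allowed. We halve the lists $h$ times.

When the lists have length $2^{s+1}$, pair the rows within each list. Apply Lemma 2 to all $N=M2^s$ pairs at once, with $q=d+1$. The vector of a pair $(p^0,p^1)$ in slot $t$ is the contribution of $p^1$ to $(Q_t,r_t)$ minus that of $p^0$. Replace the pair by the row with entries $(1-x_t)p^0_t+x_tp^1_t$, where $x_t$ is the number that the lemma assigns to it. The total of $Q_t$ over all lists is exactly halved.

A new row can be irregular at $t$ only in three cases:

- $x_t$ or $x_{t-1}$ is fractional;
- both are integral and they differ;
- they select the same old row, and that row is irregular at $t$.

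In the first slot of $I$, only $x_t$ matters. The third case accounts for at most half of the previous number of irregular rows. The first two account for at most $2(d+1)+100(d+3)\le404d$ rows.

Thus the number of irregular rows divided by the list length grows by at most $404d\,2^{-s}$. Summing over $s\ge0$ gives the claim.

For general $\mu_i$, approximate the weights by dyadic ones on the same supports, and take a convergent subsequence of the resulting schedules. Properties 1 and 2 pass to the limit. So does property 3, because regularity at $t$ is a closed condition.

The polynomial-time construction is in Appendix B. ∎

*Remark:* A schedule with $\gamma=808d$ can be found in finite time. Enumerate the regular positions and their moves, and solve a linear program for each choice.

## 4 Online Rounding with Look-Ahead

### 4.1 Repairing an Independent Sample

Correcting a sample separately in each of $L$ slots may change order $L\sqrt{dM}$ instances. The next result corrects all these slots together with $O(\sqrt{dLM}+dL)$ changes.

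Let $X_1,\dots,X_M$ be independent, where $X_i$ has law $\mu_i$ on a finite set $\Lambda_i$. Let $\phi_i:\Lambda_i\to\mathbb R^n$ be arbitrary maps. A *repair* is a family of distributions $\nu_i$ on $\Lambda_i$ with
$$\sum_i\mathbb E_{\nu_i}\phi_i=\sum_i\mathbb E_{\mu_i}\phi_i .$$
It *changes* index $i$ if $\nu_i$ is not the point mass at $X_i$. Define
$$D(X)\triangleq\min_{\text{repairs }\nu}\ \sum_i\big(1-\nu_i(X_i)\big).$$

**Proposition 2 (Repair).** *There is always a repair that changes at most $D(X)+n$ indices. Moreover, $\mathbb E D=O(\sqrt{nM})$, and $\Pr[D>\mathbb E D+u]\le e^{-2u^2/M}$ for all $u\ge0$.*

*Proof.* See Appendix C. ∎

The bound depends neither on the lengths of the vectors nor on the sizes of the sets $\Lambda_i$. This matters because an instance has exponentially many paths.

### 4.2 Procedure

The algorithm samples a *reference trajectory* $X_i$ from the Markov chain of each instance. The trajectories are independent, are extended as the plan is revealed, and are never altered.

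Suppose $L\ge4$, and put $\ell=\lfloor L/2\rfloor$. Divide time into consecutive blocks $O_1,O_2,\dots$ of $\ell$ slots. Let $O_0=\emptyset$ and $I_b=O_b\cup O_{b+1}$. For $b\ge1$, all of $I_b$ is visible when $O_b$ starts.

**Algorithm 1: Online rounding.** Initially, perform Steps 1 and 2 for $b=0$. At the start of each block $O_b$, $b\ge1$, perform all four steps.

1. *Repair.* Apply Proposition 2 to the reference trajectories on $I_b$. Here $\Lambda_i$ consists of the paths supported by the plan, and $\phi_i$ lists the contributions to $Q_t$ for $t\in I_b$. Thus $n\le dL$. Let $S_b$ be the set of changed instances.
2. *Round.* Apply Proposition 1 to the repaired distributions. Call the resulting schedule $P^b$.
3. *Blend.* For each instance, form $\ell-1$ rows on $O_b$. The $s$th row follows $P^{b-1}$ for $s$ slots and then follows $P^b$. Apply Proposition 1 to the uniform distributions on these rows. The result is the final schedule $P$ on $O_b$.
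4. *Place.* Use Lemma 1 in each slot of $O_b$.

The deterministic version omits the sampling and Step 1. In Step 2 it uses any decomposition of the plan on $I_b$ into paths, and we regard $S_b$ as the set of all instances.

For $L\le3$, the randomized version repairs each slot separately and uses the repaired distributions as its schedule. The deterministic version uses the plan itself.

### 4.3 Performance Analysis

**Proposition 3 (Upper Bounds).** *In the model of Section 2, both versions have look-ahead $L$ and are always admissible. There is an absolute constant $C$ such that the following hold for each slot $t$.*

- *The randomized version satisfies*
$$\mathbb E\,\Delta_t\le C\left(\sqrt{dM/L}+d\right),$$
*and $\Delta_t$ exceeds the right-hand side with probability at most $2e^{-2dL}$.*
- *The deterministic version satisfies $\Delta_t\le C(M/L+d)$.*

*Both can be run in polynomial time if the additive term $d$ is replaced by $d\log 2L$.*

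*Proof.* Let $L\ge4$. The distributions used in Step 2 are supported on paths. Hence $P^b$ is exact and $r_t(P^b)\le\gamma$. By property 1 of Proposition 1, $P^b$ agrees with the reference trajectories outside $S_b$.

In any slot of Step 3, every instance gives the same weights to $P^{b-1}$ and $P^b$. Both schedules are exact, so $P$ is exact. By property 1, $P$ equals $P^{b-1}$ in the first slot of $O_b$, and equals $P^b$ in the last.

If $t$ is the first slot of $O_b$, then $P$ agrees with $P^{b-1}$ at $t$ and, if $t>1$, at $t-1$. Hence $r_t(P)\le\gamma$.

Let $t$ be any other slot of $O_b$. By linearity, we may compute $\mathbb E\,r_t(\widetilde P)$ in Step 3 as though all instances used the same $s$. The switch falls between $t-1$ and $t$ with probability $1/(\ell-1)$, and then only instances in $S_{b-1}\cup S_b$ can be irregular. Otherwise, at most $\gamma$ instances are irregular. Since $\ell-1\ge L/5$, Lemma 1 gives
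$$\Delta_t\le r_t(P)\le2\gamma+\frac5L\big(|S_{b-1}|+|S_b|\big).\tag{1}$$
This proves the deterministic bound.

The input does not depend on the samples, so Proposition 2 applies on each $I_b$. It gives $|S_b|=O(\sqrt{dLM}+dL)$ in expectation. With $u=\sqrt{dLM}$, it gives a bound of the same order except with probability $e^{-2dL}$. Substituting into (1) proves the randomized bounds.

For $L\le3$, an instance can be irregular at $t$ only if it was changed in slot $t-1$ or $t$. Proposition 2 with $n=d$ then gives the randomized bounds. The deterministic bound follows from $\Delta_t\le M$.

It remains to check the running time. In Step 1, represent $\nu_i$ by a weight $1-\theta_i$ on $X_i$ together with a flow of value $\theta_i$ through the supported moves. Minimizing $\sum_i\theta_i$ is a linear program of polynomial size with optimum $D(X)$. Each flow decomposes into at most $K^2L$ paths. A second linear program, given at the end of Appendix C, produces the repair. The remaining steps are polynomial by Proposition 1 and Lemma 1. ∎

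*Remark:* Suppose that each move consumes at most $b_{\max}$ of migration resource, and meter every link, so that $d=K^2$. Then any non-decreasing cost function of the loads and link traffic is at most its planned value with each load raised by $a_{\max}$ and each link's traffic raised by $b_{\max}\Delta_t$. This covers the load-dependent migration costs of [1], provided that consumption depends only on the instance, the slot and the move.

## 5 Required Look-Ahead Window Size

### 5.1 Lower Bounds

**Proposition 4 (Lower Bounds).** *Let $K\ge2$ and $M\ge3K$, and fix a horizon of $N\ge20L$ slots. For every admissible randomized algorithm with look-ahead $L$, there is an input on which the plan never migrates and the algorithm makes $\Omega\big(N(\sqrt{KM/L}+K)\big)$ migrations in expectation. For deterministic algorithms, the bound is $\Omega\big(N(M/L+K)\big)$.*

*Proof.* Form $g=\lfloor K/2\rfloor$ disjoint pairs of clouds. The plan splits each instance equally between the clouds of one pair and never moves it. Sizes $a_i(t)\in\{0,1\}$ are the same on both clouds, and $a_{\max}=1$. Sizes not specified below are zero.

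Within a pair, write $\xi_i(t)=\pm1$ for the position of instance $i$. Admissibility implies
$$\Big|\sum_i a_i(t)\xi_i(t)\Big|\le2.\tag{2}$$

*Randomized algorithms.* Give each pair $L$ groups of $m=\lfloor M/(gL)\rfloor$ instances. In slot $t$, the members of group $t\bmod L$ receive independent uniform sizes in $\{0,1\}$. For $t>L$, these sizes are independent of the positions in slot $t-L$.

A sum $Z$ of $m$ independent signs is symmetric, and Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}\ge\sqrt{m/3}$. Adding a constant to a symmetric variable cannot decrease its mean absolute value. Therefore
$$\mathbb E\Big|\sum_i a_i(t)\xi_i(t-L)\Big|\ge\tfrac12\sqrt{m/3}.$$
Moving one instance changes the sum by at most 2. By (2), this group makes at least $\sqrt m/7-1$ migrations in expectation during slots $t-L+1,\dots,t$. These ranges are disjoint for a fixed group. Hence some fixed input causes at least
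$$(N-L)\,g\,(\sqrt m/7-1)\tag{3}$$
migrations in expectation.

*Deterministic algorithms.* Use the same groups. In slot $t>L$, give size 1 to those members of the current group that were on its more populated cloud in slot $t-L$. This input can be fixed in advance by simulating the algorithm. The displayed sum now has absolute value at least $m/2$, so the number of migrations is at least
$$(N-L)\,g\,(m/4-1).\tag{4}$$

*Any look-ahead.* Give each pair five instances. Cycle through their ten triples, giving size 1 to one triple per slot. Any fixed placement puts some triple on one cloud, which violates (2). Hence there are at least $g\lfloor N/10\rfloor$ migrations.

If $m\ge196$, then (3) and (4) give the claims. Otherwise $M/L=O(K)$, and the last construction gives them. ∎

**Corollary 1.** *Let $K\ge2$ and $M\ge3K$. The optimal worst-case expected number of extra migrations per slot is $\Theta(\sqrt{KM/L}+K)$ with randomization, and $\Theta(M/L+K)$ without it. This holds both for the worst slot and for the average over a long horizon.*

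Consider a budget of $\rho$ extra migrations per slot, where $\rho$ is at least a sufficiently large multiple of $K$. The look-ahead needed to meet it is $\Theta(\lceil KM/\rho^2\rceil)$ with randomization, and $\Theta(\lceil M/\rho\rceil)$ without it.

### 5.2 Window-Based and Slot-Based Control

Our algorithms use a window that slides forward in every slot. In the window-based framework of [1], the data of a window become available only at its first slot.

**Corollary 2.** *Let $K\ge2$ and $M\ge100K$. For any window size, any admissible randomized window-based algorithm and any window start $t_0>1$, some input forces $\Omega(\sqrt{KM})$ expected extra migrations in slot $t_0$.*

*Proof.* Use the first construction above with one group of $\lfloor M/g\rfloor\ge200$ instances per pair, and random sizes in slot $t_0$. These sizes are independent of the placement in slot $t_0-1$. ∎

Thus longer windows do not remove the bursts of window-based control, whereas a sliding window reduces them by a factor of order $\sqrt L$ for $L\le M/K$.

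## 6 Conclusions

We have determined, up to constant factors, how look-ahead reduces the migrations needed to carry out a fractional placement. The results assume exact data within the look-ahead and a load allowance of one instance. The randomized bound also assumes an input fixed in advance. Our randomized polynomial-time algorithm has the optimal order whenever $L\log^2 2L\le M/K$. Removing its logarithmic term for longer look-ahead remains open, as does the case in which predicted sizes are revised.

## Appendix A: Proof of Lemma 2

We construct an unbiased random rounding that proceeds in levels, and use topology to make the quantities of interest equal to their expectations. Each slot has a height, which determines the level at which it is rounded. A fixed-point condition raises the slots that would otherwise receive too many changes.

### A.1 A Topological Lemma

Take a finite complete binary tree. A *labelling* puts a vector on each edge, with opposite vectors on the two edges from any node to its children. Let $\Xi$ be the space of labellings by points of the unit sphere $S^n$, whose coordinates are indexed by $0,\dots,n$. Let $\mathcal Z$ be the vector space of labellings by vectors in $\mathbb R^n$. The automorphism group $G$ of the tree acts on both by permuting edges. It acts trivially on the cube $\mathcal W=[0,W]^T$.

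The following is Gromov's theorem [13] with a fixed-point parameter added. We use the standard parity argument.

**Lemma 3.** *Let $\Psi:\Xi\times\mathcal W\to\mathcal Z$ be continuous and equivariant, and let $\Gamma:\Xi\times\mathcal W\to\mathcal W$ be continuous and invariant. Then $\Psi(\xi,w)=0$ and $\Gamma(\xi,w)=w$ for some $(\xi,w)$.*

*Proof.* Extend both maps to $w\in\mathbb R^T$ by projecting $w$ onto $\mathcal W$. If the tree has $v$ internal nodes, then $\dim\Xi=\dim\mathcal Z=nv$ and $|G|=2^v$. Every nontrivial automorphism swaps the children of some node that it fixes, so $G$ acts freely on $\Xi$. Hence $(\Psi,w-\Gamma)$ is a section of a vector bundle over the manifold $(\Xi/G)\times\mathbb R^T$, and the rank of this bundle equals the dimension of the manifold.

Let $\Psi^0$ delete coordinate 0 of every label. The map $(\Psi^0,w)$ has $2^v$ zeros, all transversal, and they form one orbit. The corresponding section therefore has exactly one zero. Along the straight-line homotopy between the two sections, every zero has $w\in\mathcal W$, so the zeros stay in a compact set. By homotopy invariance of the mod 2 intersection number, $(\Psi,w-\Gamma)$ has a zero. ∎

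### A.2 The Rounding Process

Put $n=qT+T-1$. Choose positive integers $W$ and $R$ with $2^W>T$ and $8N2^{-R}\le1$, and put $H=W+2$. For $w\in\mathcal W$, call $w_t$ the *height* of slot $t$. For each level $j=1,\dots,H$, set
$$\beta_{jt}=\min\{1,(j-w_t)_+\}.$$

**Signs.** Divide $[0,NT]$ into unit cells $(i,t)$ in lexicographic order. Given $\eta\in S^n$, also divide it into consecutive intervals of lengths $NT\eta_0^2,\dots,NT\eta_n^2$. Give each interval the sign of its coordinate, as in [9]. Let $s_{it}(\eta)$ be the mean sign on cell $(i,t)$. At level $j$, define
$$\chi_{i1}=s_{i1},\qquad\chi_{it}=\beta_{jt}s_{it}+(1-\beta_{jt})\chi_{i,t-1}\quad(t\ge2).$$
These numbers lie in $[-1,1]$, are continuous in $(\eta,w)$, and are odd in $\eta$.

Let $c(\eta)$ count the nonzero coordinates among $\eta_1,\dots,\eta_n$. There are at most $c(\eta)$ sign changes, so
$$\sum_{i,t}(1-|s_{it}|)\le c(\eta),\qquad
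\sum_{i,\,t\ge2}|\chi_{it}-\chi_{i,t-1}|\le\sum_{i,\,t\ge2}|s_{it}-s_{i,t-1}|\le2c(\eta).\tag{5}$$
For the comparison between $\chi$ and $s$, note that $\chi_{it}$ lies between $\chi_{i,t-1}$ and $s_{it}$. Therefore
$$|\chi_{it}-\chi_{i,t-1}|+|s_{it}-\chi_{it}|\le|s_{it}-s_{i,t-1}|+|s_{i,t-1}-\chi_{i,t-1}|,$$
and this telescopes.

**Steps.** Use the tree of depth $HR$. Fix $\xi\in\Xi$ and follow a uniformly random path from the root. All expectations below refer to this path. Each level consists of $R$ steps, indexed in the order $\kappa=R,R-1,\dots,1$. Let
$$g_\kappa(x)=\operatorname{dist}(x,2^{1-\kappa}\mathbb Z).$$
This function is 1-Lipschitz. On $[0,1]$ it is at most $\min\{2^{-\kappa},x,1-x\}$.

Start from $X_{it}=\frac12$. In each step, compute $\chi$ from the label $\eta$ of the traversed edge, and update
$$X_{it}\leftarrow X_{it}+\chi_{it}\,g_\kappa(X_{it}).$$
Sibling edges give opposite increments, so each entry is a martingale in $[0,1]$. For a uniform sign $\varepsilon$ and $\chi,\chi'\in[-1,1]$, we have
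$$
\begin{aligned}
\mathbb E\big|x+\varepsilon\chi g_\kappa(x)-x'-\varepsilon\chi'g_\kappa(x')\big|
&=\max\{|x-x'|,\ |\chi g_\kappa(x)-\chi'g_\kappa(x')|\}\\
&\le|x-x'|+2^{-\kappa}|\chi-\chi'|.
\end{aligned}\tag{6}
$$

Let $X^j$ be the state after level $j$, and define $X^\tau$ for real $\tau$ by linear interpolation. The output is
$$\hat x_{it}=X_{it}^{\,w_t+2}.$$
On each path it is continuous in $(\xi,w)$, and its mean is $\frac12$. If $j\ge w_t+3$, it depends only on the levels before $j$.

### A.3 Choosing the Labels and Heights

We define $n$ random variables $F_1,\dots,F_n$, each with a height $\omega_r$. For each $t$, we take the $q$ coordinates of $\sum_i(\hat x_{it}-\frac12)u_{it}$, with height $w_t$. For each $t\ge2$, we also take
$$E_t=\sum_i\Big(|\hat x_{it}-\hat x_{i,t-1}|+2g_1(\hat x_{it})+2g_1(\hat x_{i,t-1})\Big),$$
with height $\max\{w_{t-1},w_t\}$.

On an edge of level $j$ from node $v$ to its child $v'$, with label $\eta$, set
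$$\Psi_r=\mathbb E[F_r\mid v']-\mathbb E[F_r\mid v]+(j-\omega_r-3)_+\,\eta_r,\qquad r=1,\dots,n.\tag{7}$$
Sibling edges get opposite vectors, and $\Psi$ is continuous and equivariant.

Next, summing over all steps $(j,\kappa)$, define
$$A_t=\mathbb E\sum_{j,\kappa}2^{-\kappa}\sum_i|\chi_{it}-\chi_{i,t-1}|,\qquad
\Phi_t=\mathbb E\sum_{j,\kappa}2^{-\kappa}\beta_{jt}\sum_i(1-|s_{it}|),$$
with $A_1=0$. Put $B_t=A_t+4\Phi_t$. Let $\Gamma_t$ be the projection of $w_t+B_t-49(q+2)$ onto $[0,W]$. The map $\Gamma$ is continuous and invariant. Fix the pair $(\xi,w)$ given by Lemma 3.

If $j\le\omega_r+3$, the last term of (7) vanishes, so the two conditional expectations agree. If $j>\omega_r+3$, they agree because $F_r$ is already determined, and then (7) forces $\eta_r=0$. This has two consequences:

- Every $F_r$ equals its expectation on every path.
- Every label of level $j$ satisfies $c(\eta)\le(q+2)T_{j-3}$, where $T_l\triangleq|\{t:w_t\ge l\}|$.

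By (5), level $j$ contributes at most $6(q+2)T_{j-3}$ to $\sum_tB_t$. It contributes nothing to $B_t$ when $j\le w_t$, because then $\beta_{jt}=0$.

The fixed-point equation gives $B_t\ge49(q+2)$ if $w_t>0$, and $B_t\le49(q+2)$ if $w_t<W$. Suppose that some height equals $W$. Choose an integer $l$ that maximizes $2^lT_l$. Since $2^W>T$, we have $l\ge1$ and $T_l>0$. Then
$$49(q+2)T_l\le\sum_{t:\,w_t\ge l}B_t\le6(q+2)\sum_{j\ge l+1}T_{j-3}\le48(q+2)T_l,$$
where the last step uses $T_{j-3}\le2^{l-j+3}T_l$. This is a contradiction. Hence
$$B_t\le49(q+2)\quad\text{for every }t.\tag{8}$$

### A.4 Bounding the Changes

Applying (6) to adjacent entries in every step gives
$$\mathbb E\sum_i|X^H_{it}-X^H_{i,t-1}|\le A_t.\tag{9}$$

Fix $t$, and let $j=\lceil w_t\rceil+1\le w_t+2$. At this level $\beta_{jt}=1$, so $\chi_{it}=s_{it}$. During this level, run a comparison process that starts at a multiple of $2^{-R}$ nearest to $X^{j-1}_{it}$ and uses the sign of $s_{it}$ in place of $\chi_{it}$. If $s_{it}=0$, it uses opposite signs on the two sibling edges.

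After step $\kappa$, the comparison process is a multiple of $2^{1-\kappa}$. It therefore ends at some $Y_{it}\in\{0,1\}$. By (6),
$$\mathbb E\sum_i|X^j_{it}-Y_{it}|\le e_t\triangleq\Phi_t+N2^{-R}.$$
The variable $Y_{it}$ is determined after level $j$, and $|x-Y_{it}|$ is affine in $x\in[0,1]$. By the martingale property, the same bound holds with $X^j_{it}$ replaced by $\hat x_{it}$ or by $X^H_{it}$. Consequently,
$$\mathbb E\sum_i g_1(\hat x_{it})\le e_t,\qquad\mathbb E\sum_i|\hat x_{it}-X^H_{it}|\le2e_t.$$
Together with (8) and (9), this gives
$$\mathbb E E_t\le A_t+4e_t+4e_{t-1}\le B_t+B_{t-1}+1\le100(q+2).$$

Now fix any path. Since every $F_r$ equals its expectation, we have $E_t\le100(q+2)$, and the column $\hat x_t$ lies in the polytope
$$\Big\{x\in[0,1]^N:\ \sum_i(x_i-\tfrac12)u_{it}=0\Big\}.$$
Let $o_t\in\{0,1\}^N$ be nearest to $\hat x_t$. The function $\|x-o_t\|_1$ is affine on the cube, so it is minimized over the polytope at a vertex $x_t$. This vertex has at most $q$ fractional entries, and
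$$\|x_t-\hat x_t\|_1\le2\|\hat x_t-o_t\|_1=2\sum_i g_1(\hat x_{it}).$$
Thus $\|x_t-x_{t-1}\|_1\le E_t\le100(q+2)$. ∎

## Appendix B: Polynomial-Time Version of Proposition 1

We adapt the repeated subdivision of Alon and Graur [11], choosing the cuts so that they are spread over time.

A *piece* consists of an instance $i$, a subinterval of $I$, and a distribution on the support of $\mu_i$. It is *mixed* if that distribution is not a point mass. Start with the pieces $(i,I,\mu_i)$. In each slot we maintain $d+1$ equations: the weighted contributions of the pieces to $(Q_t,r_t)$ must add up to their initial values. Irregularity is measured here in the original rows.

Each stage first replaces the distributions of the mixed pieces by a vertex of the polytope defined by these equations, keeping the other pieces fixed. Afterwards, any interval $A$ contains at most $(d+1)|A|$ mixed pieces. Otherwise, shifting weight between two supported rows in each of them would give a nonzero direction that preserves all equations and is feasible with both signs.

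Suppose that all mixed pieces have length at most $\lambda$, where $\lambda\ge2$, and put $e=\lceil\lambda/3\rceil$. We cut every mixed piece longer than $\lambda-e$ into two pieces of length at most $\lambda-e$, each with the same distribution. Identify a cut with the slot before it. The permitted cuts of a piece form an interval of at least $\lambda-2e+1\ge\max\{1,e-1\}$ slots. The piece extends beyond this interval by at most $e-1$ slots on the left and $e$ on the right.

Consider an interval $A$ that contains all permitted cuts of at least one piece. All such pieces lie in an interval of length $|A|+2e-1\le4|A|$, so there are at most $4(d+1)|A|$ of them. By Hall's theorem, a bipartite matching selects the cuts with at most $4(d+1)$ in any slot.

After at most $\lceil\log_{3/2}|I|\rceil$ stages, all mixed pieces have length one. One more vertex computation leaves at most $d+1$ of them in each slot.

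Let $P$ take on each piece the corresponding mixture of rows. Properties 1 and 2 hold by construction. A row of $P$ can be irregular at $t$ only if it is cut just before $t$, is mixed at $t-1$ or $t$, or follows an original row that is irregular at $t$. Hence property 3 holds with
$$\gamma=2(d+1)+4(d+1)\lceil\log_{3/2}|I|\rceil.$$
The fixed pieces are point masses, so the linear programs have polynomial encoding length in every stage. ∎

## Appendix C: Proof of Proposition 2

We first treat a choice between two equally likely options.

**Lemma 4.** *Let $u_1,\dots,u_N\in\mathbb R^n$, and let $\varepsilon$ be uniform on $\{-1,1\}^N$. For an absolute constant $c_0$,*
$$\mathbb E\min\Big\{\|x-\varepsilon\|_1:\ x\in[-1,1]^N,\ \sum_vx_vu_v=0\Big\}\le c_0\sqrt{nN}.$$

*Proof.* On the cube, $|x_v-\varepsilon_v|=1-\varepsilon_vx_v$. By linear programming duality, the minimum equals
$$\max_{\alpha\in\mathbb R^n}\sum_v\big(1-|\varepsilon_v-\langle\alpha,u_v\rangle|\big).$$
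Let $[s]$ denote the projection of $s$ onto $[-1,1]$. Then
$$1-|\varepsilon_v-s|\le\varepsilon_v[s],\qquad[s]=\int_{-1}^1\mathbf 1\{s\ge\theta\}\,d\theta-1.$$
Since $\mathbb E\sum_v\varepsilon_v=0$, the expected minimum is at most
$$2\,\mathbb E\sup_{\mathcal H}\Big|\sum_v\varepsilon_v\mathbf 1\{u_v\in\mathcal H\}\Big|,$$
where $\mathcal H$ ranges over half-spaces. For any $N$ points and any class of VC dimension $V\ge1$, this expected supremum is $O(\sqrt{VN})$ by Dudley's entropy bound [15, Section 8.3]. Half-spaces have $V=n+1$. ∎

**Expectation.** Suppose first that each $\mu_i$ is uniform on a list of $2^h$ elements. Generate $X_i$ by a knockout tournament on this list. At each internal node $v$, an independent uniform sign $\varepsilon_v$ selects the winner of child $v+$ or of child $v-$.

We attach a distribution $\nu_v$ to every node, working upward from point masses at the leaves. Consider the $M2^s$ nodes at depth $s$ in all the tournaments together, and condition on the deeper signs. For a node in tournament $i$, put
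$$u_v=\mathbb E_{\nu_{v+}}\phi_i-\mathbb E_{\nu_{v-}}\phi_i.$$
These vectors are now fixed, while the signs at depth $s$ are still independent and uniform. Take a minimizer $x$ from Lemma 4, and set
$$\nu_v=\frac{1+x_v}{2}\,\nu_{v+}+\frac{1-x_v}{2}\,\nu_{v-}.$$
Since $\sum_vx_vu_v=0$, the sum of the means at depth $s$, multiplied by $2^{-s}$, is the same for every $s$. The root distributions therefore form a repair.

Let $\delta_v$ be the mass that $\nu_v$ puts outside the winner at $v$. If $v'$ is the selected child, then
$$\delta_v\le\delta_{v'}+\tfrac12|x_v-\varepsilon_v|.$$
The conditional mean of $\delta_{v'}$ is $(\delta_{v+}+\delta_{v-})/2$. So, in passing from depth $s+1$ to depth $s$, the quantity $2^{-s}\,\mathbb E\sum_v\delta_v$ grows by at most
$$\tfrac12c_0\,2^{-s}\sqrt{nM2^s}.$$
It is zero at the leaves. Summing over $s\ge0$ gives $\mathbb E D\le2c_0\sqrt{nM}$.

For general $\mu_i$, approximate the weights by dyadic ones on the same finite sets. By compactness, $D(X)$ is lower semicontinuous in $\mu$ for each $X$. The bound therefore passes to the limit.

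**Concentration.** The set of repairs does not depend on $X$, so changing one $X_i$ changes $D$ by at most one. For a function of $M$ independent variables with this property, McDiarmid's inequality [16] gives $\Pr[D>\mathbb E D+u]\le e^{-2u^2/M}$.

**Number of changes.** Write an optimal $\nu_i$ as a mixture of the point mass at $X_i$, with weight $1-\theta_i$, and another distribution $\nu_i'$, with weight $\theta_i$, where $\sum_i\theta_i=D(X)$. Keep the $\nu_i'$ fixed, and minimize $\sum_i\theta_i$ over $\theta\in[0,1]^M$ subject to the $n$ repair equations. An optimal vertex has at most $n$ fractional coordinates and at most $D(X)$ coordinates equal to one. It gives a repair that changes at most $D(X)+n$ indices. ∎
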